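# Attainable Rates for Adaptive Policies in Markov Renewal Programs

Claude

*Autonomous unpublished manuscript*

We determine how fast an adaptive policy can approach the best gain of an arbitrary class of two or more stationary policies in an unknown denumerable Markov renewal program. Constants may depend on the program. Under moment assumptions on the cycles between visits to one state, either the regret can be made almost logarithmic or no sublinear rate is attainable. When the number of transitions per cycle has a geometric tail and one-step second moments are bounded, exactly one further case appears, and we find its exponent. In that case policies that learn only from cycle totals attain no sublinear rate.

**1. Introduction.** A Markov renewal program has states $1,2,\dots$ and a countable set $A_i$ of actions at state $i$. Action $a$ leads from $i$ to $j$ with probability $p(j\mid i,a)$. The reward and duration of the transition have a joint law that depends on $(i,a,j)$, and the reward is credited on completion. None of these laws is known. The process starts in state 1, and each return there ends a *cycle*. Let $\Delta=\prod_iA_i$ be the set of stationary policies, with the product of the discrete topologies.

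The decisionmaker is given a class $\Lambda\subset\Delta$ with at least two members. If $g^*$ is the supremum of their gains and $R(t)$ is the reward earned by time $t$, the regret is
$$\mathrm{Reg}(t)=g^*t-ER(t).$$
Fox and Rolph [7] obtained $\mathrm{Reg}(t)=o(t)$ by treating countably many policies as the arms of a bandit. They gave no rate. They noted that sampling whole policies wastes information, conjectured that sampling actions is faster, and left open how to use the extra information in general.

We settle the question of rates for every $\Lambda$, when nothing is known about the program beyond the recurrence and moment conditions of Section 2. Under moment conditions like those of [7], a sublinear rate exists if and only if $\Lambda$ is countable and compact. It can then be taken arbitrarily close to $\log t$.

If one-step second moments are bounded and the number of transitions in a cycle has a geometric tail with ratio $q$, the answer depends on the closure of $\Lambda$, and there is one intermediate case. In it the class has a branching number $b\ge2$, and the best exponent of $t$ is
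$$\alpha(b,q)=\max\Big\{\frac12,\ \frac{\log b}{\log(b/q)}\Big\},\qquad \alpha(\infty,q)=1. \tag{1}$$
For finite $b$, one policy attains $t^{\alpha(b,q)}$ up to a logarithmic factor for all $q$ simultaneously. In the intermediate case, sampling policies attains no sublinear rate at all. The exact statements are Theorems 1–3 at the end of Section 4.

Lai and Yakowitz [12] obtained almost logarithmic regret for countably many arms or control laws, and Ashutosh et al. [2] showed that $\log t$ is unattainable when moment bounds are unknown. Our countable case is a variant of their results. Graves and Lai [8] and Adler and Subramanian [1] treat parametric models. For a fixed horizon, Kearns, Mansour and Ng [11] and Jia et al. [10] bound the worst-case number of samples needed to compete with a policy class, and Shah et al. [17] share data among policies in finite trees.

The idea of classifying rates with instance-dependent constants by means of infinite trees comes from Bousquet et al. [6] in supervised learning; see also [9], and [14] for trees with many branches. Our main policy builds on exponential weighting [3], implicit exploration [16], and the data-dependent covers used in [4] for a single decision. The new difficulty is that the states needed to build the cover are seen only when suitable actions are taken.

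**2. The policies.** For a cycle, let $N$ be the number of transitions, $U$ the reward and $V$ the duration. Let $Y$ be $V$ plus the sum of the absolute values of the rewards. Put $v(\delta)=E^\delta V$ and $g^\delta=E^\delta U/v(\delta)$.

ASSUMPTIONS. There is a finite $H$, unknown and depending on the program, for which:

1. Under each $\delta\in\Lambda$, $N<\infty$ with probability 1, $E^\delta Y^2\le H$ and $v(\delta)\ge1/H$.
2. Given any $(i,a,j)$, the one-step reward and time have second moments at most $H$. Also $v(\delta)\ge 1/H$ for all $\delta\in\Delta$.
3. Under every policy, randomized or not, $P(N\ge l)\le Hq^l$ for all $l$.

Let $\mathcal F(\Lambda)$ be the set of programs satisfying Assumption 1. This is the hypothesis of [7] for a process started in state 1, with rewards taken in absolute value. For $0<q<1$, let $\mathcal G_q$ be the set satisfying Assumptions 2 and 3.

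The *path* $\omega$ of a cycle is its sequence of states and actions. In $\mathcal G_q$ we have $E[Y^2\mid\omega]\le4HN^2$, so $\mathcal G_q\subset\mathcal F(\Delta)$.

A function $\rho\ge1$ is *attainable* on a set of programs if one adaptive policy has $\limsup_{t\to\infty} \mathrm{Reg}(t)/\rho(t)<\infty$ for each of them. Adaptive policies may randomize, use the whole history, and leave $\Lambda$. An adaptive policy *samples policies* if it uses one stationary policy in each cycle, chosen from independent randomization and the earlier totals $(U,V)$ alone. The rule of [7] is of this kind.

Call $\Gamma\subset\Delta$ *thin*, of degree $d$, if it has at most $(|I|+1)^d$ restrictions to each finite set $I$ of states. Call it *$m$-valued* if it uses at most $m$ actions at each state. The closure $\bar\Lambda$ is compact exactly when $\Lambda$ uses finitely many actions at each state.

We say $\Lambda$ is *tame* if $\bar\Lambda$ is compact and is a countable union of thin classes. Its *branching number* $b$ is the least $m$ for which $\bar\Lambda$ is a countable union of $m$-valued classes, or $\infty$ if there is none. Thus $b=1$ means that $\bar\Lambda$ is countable.

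*Policy A.* Suppose $\Lambda=\{\delta_1,\delta_2,\dots\}$, with repetitions allowed, and $\rho(t)/\log t\to\infty$. Put $\varphi(t)=\inf\{\rho(s)/\log s:s\ge\max(2,t^{1/2})\}$. Choose nondecreasing positive integers $m_k\to\infty$ with $m_k^2\le\max\{1,\varphi(\exp2^{k-1})\}$.

Round $k$ begins with forced choices. Each of $\delta_1,\dots,\delta_{m_k}$ is run for $8\cdot2^k+1$ blocks of $m_k$ cycles. Its gain is estimated by the median over blocks of reward divided by time, a block of duration zero counting as zero. Then the lowest-numbered policy whose estimate is within $m_k^{-1/4}$ of the largest is run for $\lceil\exp2^k\rceil$ cycles.

*Policy B.* Suppose $\Lambda$ is tame and $b\ge2$. Write $\bar\Lambda=\bigcup_j\Gamma_j$, with $\Gamma_j$ nonempty and thin of degree $d_j$. If $b<\infty$, we may take each $\Gamma_j$ to be $b$-valued, by intersecting two covers. In round $k$, the piece $\Gamma_j$ is *active* if $j\le k$ and $2^{d_j}\le k$. Rounds are numbered from the first $k\ge2$ with an active piece.

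A policy *fits* a path, or an initial segment of one, if it prescribes all the actions in it. For a distribution $\mu$ on policies, let $\mu[\omega]$ be the mass of those that fit $\omega$.

Round $k$ starts with a finite set $I_k$ of states and a trial gain $\gamma_k$. Initially these are $\emptyset$ and 0. Form a finite set $F_k$ by taking, from each active piece, one member for each of its restrictions to $I_k$. The round has two phases, each of $n=n_k=\lceil\exp k^{1/3}\rceil$ cycles.

In the first phase, set $Z_1=1$. For $s=1,\dots,n$, put $\eta_s=1/Z_s$ and run a policy drawn from
$$\mu_s(\delta)\propto\exp\Big\{-\frac{\eta_s}{2}\sum_{r<s}y_r(\delta)\Big\},\qquad\delta\in F_k .$$
From the observed $\omega,U,V$ compute
$$W_s=\frac{U-\gamma_kV}{k^2},\qquad X_s=\frac{\eta_s}{\mu_s[\omega]+\eta_s},\qquad Z_{s+1}=Z_s+X_s,$$
$$y_s(\delta)=1\{\delta\text{ fits }\omega\}\,\frac{1-W_s1\{|W_s|X_s\le1\}}{\mu_s[\omega]+\eta_s}.$$
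Each cycle therefore scores every policy that fits it. The constant 1 in the numerator favors policies whose paths are seldom followed.

In the second phase, draw the $n$ policies independently from $\bar\mu=n^{-1}\sum_s\mu_s$. Let $I_{k+1}$ consist of the states occupying the first $k$ positions of these cycles. If $\bar U$ and $\bar V$ are their average reward and duration, let $\gamma_{k+1}$ be the point of $[-k^{1/2},k^{1/2}]$ nearest to
$$\gamma_k+k^{-1/2}(\bar U-\gamma_k\bar V).$$
Neither policy uses $H$ or $q$.

**3. Proof of the upper bounds.** Positive constants $c,C$ may depend on the program and change from line to line. The *loss* of $\delta$ is $\ell(\delta)=g^*v(\delta)-E^\delta U$. We first pass from time to cycles.

LEMMA 1. *Let the program belong to $\mathcal F(\Gamma)$.*

(a) *The gain is continuous on $\Gamma$.*

(b) *Suppose $g^*=\sup_\Gamma g^\delta$ and each cycle uses one member of $\Gamma$. If $\mathcal L(n)$ is the expected total loss of the first $n$ cycles, then for $t\ge2$*
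$$\mathrm{Reg}(t)\le\mathcal L(\lceil Ct\rceil)+C\log t .$$

PROOF. Let $\delta_m\to\delta$ in $\Gamma$. A cycle under $\delta$ visits finitely many states. It can therefore be coupled to coincide with a cycle under $\delta_m$ with probability tending to 1. The Schwarz inequality gives (a).

The moment bounds and the Paley–Zygmund inequality give $E^\delta\min(V,1)\ge c$. The sum of $\min(V,1)$ over the cycles starting in a unit interval is at most 2. Hence the expected number of such cycles is at most $2/c$.

Let $\nu$ be the number of cycles begun by time $t$. Sorting the last of them by its starting time,
$$EY_\nu\le\frac2c\sum_{j=0}^{\lfloor t\rfloor}\sup_{\delta\in\Gamma}E^\delta[Y;V>j]\le C\log t .$$
Now $g^*t-R(t)$ differs from $\sum_{m\le\nu}(g^*V_m-U_m)$ by at most $CY_\nu$. By optional stopping, the mean of this sum is the expected loss of the first $\nu$ cycles. Losses lie in $[0,C]$, and Azuma's inequality gives $P(\nu>m)\le e^{-c^2m/8}$ for $m\ge2t/c$. This proves (b). □

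In particular, $\Lambda$ and $\bar\Lambda$ have the same $g^*$ for programs in $\mathcal G_q$.

LEMMA 2. *If $\Lambda$ is countable and compact, Policy A attains $\rho$ on $\mathcal F(\Lambda)$.*

PROOF. By Lemma 1(a), some member of $\Lambda$ has gain $g^*$. Let $\delta_j$ be the first.

For large $k$, Chebyshev's inequality shows that a block ratio is within $m_k^{-1/4}/2$ of the true gain with probability at least $3/4$, uniformly over $\Lambda$. By Hoeffding's inequality, all the medians are this accurate except with probability $m_k\exp(-2^k)$. When they are, $\delta_j$ qualifies for the free choice. For large $k$ its finitely many predecessors do not.

The expected loss through round $k$ is therefore $O(m_k^22^k)$. If cycle $n$ falls in round $k\ge2$, then $n\ge\exp2^{k-1}$. Hence $\mathcal L(n)=O(\varphi(n)\log n)$. Since $\lceil Ct\rceil\le t^2$ eventually, Lemma 1(b) completes the proof. □

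We turn to Policy B. Fix a program in $\mathcal G_q$, a policy $\delta^*\in\bar\Lambda$ with gain $g^*$, and a piece $\Gamma^*$ containing it. For the rest of this section $k$ exceeds a nonrandom index depending on the program, so that in particular $\Gamma^*$ is active. Let $\delta_k$ be the member of $F_k$ taken from $\Gamma^*$ that agrees with $\delta^*$ on $I_k$.

Write $E_k$ for expectation given the history before round $k$. Put $Z=Z_{n+1}$ and
$$L=\lceil k^{1/2}\rceil,\quad b_k=\min(b,k),\quad\alpha_k=\alpha(b_k,q),\quad\varepsilon_k=k^5\exp\{-(1-\alpha_k)k^{1/3}\}.$$
Every active piece is $b_k$-valued. The definitions and Assumptions 2 and 3 give
$$\frac{\varepsilon_{k+1}}{\varepsilon_k}=1+O(k^{-2/3}),\quad\log|F_k|\le k,\quad\sum_{l>L}q^l\le\frac1n,\quad\sup_\delta E^\delta[Y+Y^2;N>L]\le\frac1n. \tag{2}$$

Let $w(\omega)$ be the product of the transition probabilities along $\omega$. Under a policy drawn from $\mu$, the path $\omega$ has probability $w(\omega)\mu[\omega]$. The same holds for initial segments. Given $\omega$, the law of $(U,V)$ does not depend on the policy.

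The next lemma is the source of the exponent (1).

LEMMA 3. $E_kZ\le Ck^{3/2}n^{\alpha_k}$.

PROOF. For an active piece, consider the policy that chooses uniformly at each step among the actions the piece uses at the current state. A path of length $l$ fitted by a member of the piece then has probability at least $w(\omega)b_k^{-l}$. By Assumption 3, the paths of length $l$ with $\mu_s[\omega]>0$ have total weight $w$ at most $kH(b_kq)^l$. Thus
$$E[X_s\mid\text{past}]\le\sum_\omega w(\omega)\min\{\mu_s[\omega],\eta_s\}\le kH\sum_{l\ge1}q^l\min\{1,\eta_sb_k^l\}.$$

Let $\kappa=\min\{1,\log(1/q)/\log b_k\}$, so that $\alpha_k=1/(1+\kappa)$ and $qb_k^\kappa\le1$. Each term of the last sum is at most $q^l(\eta_sb_k^l)^\kappa\le\eta_s^\kappa$. The terms with $l>L$ total at most $1/n\le\eta_s^\kappa$. Hence
$$E[X_s\mid\text{past}]\le Ck^{3/2}Z_s^{-\kappa}.$$
Since $X_s\le1\le Z_s$, we have $Z_{s+1}^{1+\kappa}-Z_s^{1+\kappa}\le4Z_s^\kappa X_s$. Summing gives $E_kZ^{1+\kappa}\le Ck^{3/2}n$. Apply Jensen's inequality. □

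Let $\bar\ell_k$ and $\bar v_k$ be the averages of $\ell$ and $v$ under $\bar\mu$. Put
$$h_k=g^*-\gamma_k,\qquad u_k=P^{\delta_k}\{\omega:\bar\mu[\omega]<1/Z\}.$$
Thus $u_k$ is the probability that $\delta_k$ produces a path poorly covered by $\bar\mu$. The first phase controls loss and coverage together.

LEMMA 4.
$$E_k\big[\bar\ell_k-h_k\bar v_k+k^2u_k/4\big]\le\ell(\delta_k)-h_kv(\delta_k)+\varepsilon_k. \tag{3}$$

PROOF. Write $\mu(y)$ for the $\mu$-average of $y$. We recall the usual bound for exponential weights. The function
$$\Phi_s(\lambda)=\lambda^{-1}\log\Big(|F_k|^{-1}\sum_{\delta\in F_k}\exp\Big\{-\lambda\sum_{r\le s}y_r(\delta)\Big\}\Big)$$
is nondecreasing in $\lambda>0$. The numbers $\lambda_s=\eta_s/2$ decrease, and $|\lambda_sy_s|\le1$. From $e^x\le1+x+x^2$ for $|x|\le1$,
$$\Phi_s(\lambda_s)-\Phi_{s-1}(\lambda_s)\le-\mu_s(y_s)+\lambda_s\mu_s(y_s^2).$$
The left sides sum to at least $\Phi_n(\lambda_n)\ge-\sum_sy_s(\delta_k)-2Z\log|F_k|$. Also $\lambda_s\mu_s(y_s^2)\le X_s(1+W_s^2)$. Therefore
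$$\sum_s[\mu_s(y_s)-y_s(\delta_k)]\le2kZ+\sum_sX_s(1+W_s^2). \tag{4}$$

Fix the past before cycle $s$. Regard $x_s=\eta_s/(\mu_s[\omega]+\eta_s)$ and $W=(U-\gamma_kV)/k^2$ as functions of a generic cycle. For $\delta\in F_k$, the conditional mean of $y_s(\delta)$ is
$$E^\delta\big[(1-x_s)(1-W1\{|W|x_s\le1\})\big].$$
The integrand differs from $1-W-x_s$ by at most $x_s(|W|+W^2)$.

Since $|W|\le k^{-3/2}Y$, we have $E[|W|+W^2\mid\omega]\le1/2$ when $N\le L$. With (2), this gives
$$E^\delta[x_s(|W|+W^2)]\le\tfrac12E^\delta x_s+1/n.$$
Take expectations in (4), use this bound for $\mu_s(y_s)$, $y_s(\delta_k)$ and $X_sW_s^2$, and recall that $\sum_sX_s=Z-1$. The result is
$$E_k\sum_s\big[E^{\delta_k}W-E^{\mu_s}W+\tfrac12E^{\delta_k}x_s\big]\le(2k+3)E_kZ. \tag{5}$$

Since $\eta_s\ge1/Z$, convexity gives $n^{-1}\sum_sx_s\ge1/(Z\bar\mu[\omega]+1)$. Hence $n^{-1}\sum_sE^{\delta_k}x_s\ge u_k/2$. Moreover $k^2E^\delta W=h_kv(\delta)-\ell(\delta)$. Multiply (5) by $k^2/n$ and apply Lemma 3. □

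Coverage in one round makes the next cover accurate one step further into the cycle.

LEMMA 5. *With $D_k=E\ell(\delta_k)$,*
$$D_k\le CL\sum_{j=k-L}^{k-1}\big(Eu_j+\varepsilon_j/j^2\big)+\varepsilon_k. \tag{6}$$

PROOF. Let $e_k(l)$ be the probability that $\delta_k$ and $\delta^*$ differ at one of the first $l$ states of a fresh cycle under $\delta^*$. This probability is the same under $\delta_k$. Paths that contain no state of disagreement have the same probability under both policies. Since $\ell(\delta^*)=0$ and $E[Y\mid\omega]\le CN$, (2) gives
$$\ell(\delta_k)\le CLe_k(L)+C/n. \tag{7}$$

We use the $\epsilon$-net theorem [5]. Suppose a family of events has at most $\Pi$ traces on any $2n$ points, and $n\epsilon\ge8$. Then the chance that some member of probability greater than $\epsilon$ contains none of $n$ independent observations is at most $2\Pi2^{-n\epsilon/2}$.

Apply this to the second phase, conditionally on the first, with $\epsilon=k/n$ and the events
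$$B_\delta=\{\delta\ne\delta^*\text{ at one of the first }k\text{ states of the cycle}\},\qquad\delta\in\Gamma^*.$$
Here $\Pi\le(2nk+1)^d$, where $d$ is the degree of $\Gamma^*$. No observed cycle lies in $B_{\delta_{k+1}}$. So, except with probability $1/n$,
$$P^{\bar\mu}(B_{\delta_{k+1}})\le k/n. \tag{8}$$

Let $1\le l\le k$. Consider the initial segments $\xi$ that are fitted by $\delta^*$, have at most $l$ states, and end on first arriving at a state where $\delta_{k+1}\ne\delta^*$. The action at that last state is not part of $\xi$. These segments are mutually exclusive and have total weight $e_{k+1}(l)$. Split them into three groups.

- Those not fitted by $\delta_k$ have total weight at most $e_k(l-1)$.
- Those fitted by $\delta_k$ with $\bar\mu[\xi]<1/Z$ have total weight at most $u_k$, because $\bar\mu[\omega]\le\bar\mu[\xi]$ for every continuation $\omega$.
- The rest satisfy $w(\xi)\le Zw(\xi)\bar\mu[\xi]$. Their total weight is at most $ZP^{\bar\mu}(B_{\delta_{k+1}})$.

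By (8) and Lemma 3,
$$Ee_{k+1}(l)\le Ee_k(l-1)+Eu_k+\varepsilon_k/k^2 .$$
Iterate this over $L$ rounds, starting from $e_{k-L}(0)=0$, and substitute in (7). □

LEMMA 6. *On $\mathcal G_q$, Policy B attains $t^{\alpha(b,q)}(\log t)^{18}$ if $b<\infty$. If $b=\infty$, it attains $t^{1-c/\log\log t}$ for some $c>0$ depending only on $q$.*

PROOF. Put $\tau=k^{-1/2}$. Before projection, the update of $\gamma_k$ changes $h_k$ into
$$(1-\tau\bar v_k)h_k+\tau\bar\ell_k-\tau\zeta,$$
where $\zeta$ is the sampling error of $\bar U-\gamma_k\bar V$. We have $E_k|\zeta|\le C(k/n)^{1/2}\le\varepsilon_k$. Projection onto an interval containing $g^*$ increases neither the positive nor the negative part of this quantity.

Use $\bar\ell_k\ge0$ and $c\le v\le C$ for the negative part. For the positive part use (3), together with $\bar\ell_k-h_k^+\bar v_k\le\bar\ell_k-h_k\bar v_k$. We get
$$E_kh_{k+1}^-\le(1-c\tau)h_k^-+\tau\varepsilon_k,$$
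$$E_kh_{k+1}^+\le(1-c\tau)h_k^++\tau\big(Ch_k^-+\ell(\delta_k)+2\varepsilon_k\big).$$
Let $G_k=E(h_k^++C_1h_k^-)$, with $C_1=\max(1,2C/c)$. Then, with new constants,
$$G_{k+1}\le(1-c\tau)G_k+\tau(D_k+C\varepsilon_k). \tag{9}$$
Inequality (3) also gives
$$E\bar\ell_k+k^2Eu_k/4\le CG_k+D_k+\varepsilon_k. \tag{10}$$
Substituting (10) in (6),
$$D_k\le\frac Ck\max_{k-L\le j<k}(G_j+D_j+\varepsilon_j)+\varepsilon_k. \tag{11}$$

We show by induction that $G_k,D_k\le B\varepsilon_k$ for a constant $B\ge2$. Suppose this holds for earlier indices and for $G_k$. By (2), $\varepsilon_j\le2\varepsilon_k$ for $k-L\le j\le k$. So (11) gives $D_k\le(CB/k+1)\varepsilon_k\le B\varepsilon_k$. Then (9) gives
$$G_{k+1}\le B\varepsilon_k\{1-\tau(c-C/k-C/B)\}\le B\varepsilon_k(1-c\tau/2)\le B\varepsilon_{k+1}.$$
The last step holds because $k^{-2/3}=o(\tau)$. These inequalities hold for all large $B$, from an index that does not depend on $B$. Enlarging $B$ covers the finitely many earlier indices.

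By (10), the expected loss in round $k$ is
$$2n_kE\bar\ell_k=O\big(k^5\exp(\alpha_kk^{1/3})\big).$$
For large $m$, the first $m$ cycles fall in rounds $k\le M=\lceil(\log m)^3\rceil$. Since $\alpha_k$ is nondecreasing, $\mathcal L(m)=O(M^6m^{\alpha_M})$. If $b<\infty$, then $\alpha_M=\alpha(b,q)$ eventually. If $b=\infty$, then $1-\alpha_M=\log(1/q)/\log(M/q)$ eventually. Apply Lemma 1(b). □

**4. Proof of optimality.** We use the Bretagnolle–Huber inequality
$$P(A)+Q(A^c)\ge\tfrac12\exp\{-\mathrm{KL}(P\|Q)\} \tag{12}$$
and the chain rule for relative entropy [13, Chapters 14 and 15]. In the programs below, unspecified rewards are 0, unspecified times are 1, and unspecified transitions go to state 1.

LEMMA 7. *A rate attainable on $\mathcal G_q$ or on $\mathcal F(\Lambda)$ satisfies $\rho(t)/\log t\to\infty$.*

PROOF. Two members of $\Lambda$ take different actions $a,a'$ at some state $i$. Let every cycle be $1\to i\to1$, or $1\to1$ if $i=1$. In a first program, $a$ pays 1. In a second, $a$ pays 1 and $a'$ pays $2/\epsilon$ with probability $\epsilon\le1/2$.

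Let $r_0,r_1$ be the two regrets after $n$ cycles. The relative entropy of the first history with respect to the second is at most $2\epsilon r_0$. Applying (12) to the choice of $a'$ in each cycle,
$$r_0+r_1\ge(n/2)e^{-2\epsilon r_0}.$$
Suppose $\rho(t)=O(\log t)$ along a sequence tending to infinity. Along it $r_1=O(\log n)$ and $r_0\le C_0\log n$, where $C_0\ge1$ does not depend on $\epsilon$. Taking $\epsilon=1/(4C_0)$ gives a contradiction. □

Two topological facts reduce the other lower bounds to estimates at a single time.

LEMMA 8. (a) *Suppose a compact set $K_0\subset\Delta$ is not a countable union of thin classes. Then it has a nonempty compact subset $K$ in which no nonempty relatively open set is thin. The same holds with "$m$-valued" in place of "thin".*

(b) *Let programs be indexed by a Polish space, with $\mathrm{Reg}(t)$ lower semicontinuous for each integer $t$. If a policy attains $\rho$ on them, then on some nonempty open set $\mathrm{Reg}(t)\le C\rho(t)$ for all integers $t\ge2$, with one constant $C$.*

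PROOF. For (a), remove from $K_0$ every basic open set whose intersection with $K_0$ is a countable union of thin classes. The part removed is itself such a union, so the remainder $K$ is nonempty. If a basic open set met $K$ in a nonempty thin class, it would have been removed. The $m$-valued case is identical.

For (b), the sets on which the bound holds with $C=1,2,\dots$ are closed and cover the space. Apply Baire's theorem. □

Part (b) applies to every family below. In each, $g^*$ is lower semicontinuous and $R(t)$ is bounded. There are countably many histories up to time $t$, each with a probability continuous in the index, so $ER(t)$ is continuous by Scheffé's lemma.

LEMMA 9. *No rate $o(t)$ is attainable on $\mathcal G_q$ if $\bar\Lambda$ is not compact, or on $\mathcal F(\Lambda)$ if $\Lambda$ is not compact.*

PROOF. We arrange that each cycle has fixed duration and selects at most one of infinitely many arms, each selected by some member of $\Lambda$. If $\Lambda$ uses infinitely many actions at some state, these are the arms, and cycles are as in Lemma 7.

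The remaining case concerns only $\mathcal F(\Lambda)$, and there is then a policy $\delta\in\bar\Lambda\setminus\Lambda$. Let $\delta(i)$ lead from $i$ to $i+1$ in time $2^{-i}$. Let any other action end the cycle, with total duration 1. Every member of $\Lambda$ exits at its first disagreement with $\delta$. Infinitely many exit states occur in this way, and they are the arms. An adaptive policy that never exits earns nothing further.

Let arm $j$ pay 1 with probability $\theta_j$, where $\theta\in[0,1)^{\mathbb N}$. The open set of Lemma 8(b) contains a finitely supported $\theta^0$, together with every change of it in one sufficiently late coordinate. Put $\beta=\max_j\theta_j^0<1$.

Given $n$, choose a late arm that under $\theta^0$ is tried in the first $n$ cycles with probability at most $1/2$. Raise its mean to $(1+\beta)/2$. The probability that it is tried is unchanged, so the regret is at least $n(1-\beta)/4$. □

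We next construct a tree. Let $K$ be nonempty and compact, and suppose each nonempty relatively open subset uses at least $m\ge2$ actions at some state. To each finite word $z$ in the letters $1,\dots,m$ we attach a nonempty relatively clopen set $K_z$ and a state $i_z$.

Start with $K_\emptyset=K$ and treat words in order of length. Shrink $K_z$ by fixing its actions at state 1 and at all states already chosen. Choose a state $i_z$ at which it still uses $m$ different actions, and label these $1,\dots,m$. Let $K_{zj}$ consist of its members that take action $j$ there.

The states $i_z$ are distinct and differ from 1. By compactness, each infinite word $x$ has a policy $\delta_x\in K$ belonging to $K_z$ for every prefix $z$ of $x$. We say that action $j$ at $i_z$ *spells* the word $zj$. Unlabelled actions spell $z1$.

LEMMA 10. (a) *If $\Lambda$ is compact and uncountable, no rate $o(t)$ is attainable on $\mathcal F(\Lambda)$.*

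(b) *If $\bar\Lambda$ is compact and $m$ is an integer with $2\le m\le b$, no rate $o(t^{\log m/\log(m/q)})$ is attainable on $\mathcal G_q$.*

PROOF. Lemma 8(a), applied to $(m-1)$-valued classes, supplies the tree. In (a) take $m=2$. A cycle moves from 1 to $i_\emptyset$, and after spelling $z$ it moves to $i_z$, until it is sent back to 1. Its length does not depend on the actions.

(a) Let the number of letters spelled have law $\pi$ on the positive integers. The $l$th transition takes time $2^{-l}$, except that the last brings the total to 1. The last pays 1 if the word spelled is a prefix of $x$. Thus $g^*=1$.

Index these programs by $(x,\pi)$, with the $\ell^1$ metric for $\pi$. The open set of Lemma 8(b) contains all pairs in which $x$ has a given prefix of length $l_0$ and $\pi=(1-\epsilon)\pi^0+\epsilon\pi'$. Here $\epsilon>0$ and $\pi^0$ are fixed, $\pi^0$ is carried by $\{1,\dots,l_0\}$, and $\pi'$ is arbitrary.

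Given $n$, concentrate $\pi'$ at an $l$ with $2^{l-l_0}\ge2n$, and choose the remaining letters of $x$ uniformly. Until the right word of length $l$ is spelled, the run coincides with one in which such words never pay. That run tries at most $n$ of them. So a cycle with $l$ letters pays with probability at most $1/2$, and the average regret at time $n$ is at least $\epsilon n/2$.

(b) Let every transition take unit time and go to state 1 with probability $1-q$, according to independent coin tosses. Index the programs by $x$ and $\sigma\in\{0,1\}^{\mathbb N}$. Spelling $x_1\cdots x_l$ pays $\sigma_l$. These programs belong to $\mathcal G_q$. The policy $\delta_x$ collects every available reward, and by Wald's identity its expected reward by time $t$ is at most $g^*t+1/(1-q)$.

The open set of Lemma 8(b) contains all $(x,\sigma)$ with given first $l_0$ coordinates. For large $t$, let $l$ be the least integer with $m^{l-l_0}\ge4tq^l$. Then
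$$l=\frac{\log t}{\log(m/q)}+O(1).$$
Beyond $l_0$, let $\sigma_l=1$ be the only nonzero coordinate, and choose the letters of $x$ uniformly.

For $l<s\le t$, let $T_s$ be the event that transition $s$ spells a word of length $l$. Then $(1-q)q^l\le P(T_s)\le q^l$. Each earlier $T_r$ is either disjoint from $T_s$ or independent of it. Given $T_s$, the expected number of words of length $l$ spelled up to time $s$ is therefore at most $1+tq^l$.

Compare with the run in which $\sigma_l=0$, as in (a). Given $T_s$, the probability of a reward at $s$ is at most $(1+tq^l)/m^{l-l_0}\le1/2$. The average regret is thus at least
$$\tfrac12(1-q)q^l(t-l)-\frac1{1-q}\ \ge\ c\,t^{\log m/\log(m/q)}.\qquad\square$$

The remaining bounds need only two transitions per cycle.

LEMMA 11. *Let $\bar\Lambda$ be compact and uncountable. On the programs with $N=2$, unit times and rewards in $\{0,1\}$:*

(a) *no rate $o(t^{1/2})$ is attainable;*

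(b) *if $\Lambda$ is not tame, no rate $o(t)$ is attainable;*

(c) *no rate $o(t)$ is attainable by sampling policies.*

PROOF. Take $K\subset\bar\Lambda$ from Lemma 8(a), applied to 1-valued classes in (a) and (c), and to thin classes in (b).

From state 1 the process moves to $i\ge2$ with probability $\pi_i$, and then returns. At $i$, the action $\delta(i)$ pays 1 with probability $\theta_i^+$, and any other action pays 1 with probability $\theta_i^-\le\theta_i^+$. Index these programs by $\delta\in K$, $\pi$ and $\theta$. Since $\delta$ is optimal at every state, each state contributes nonnegatively to the regret.

The open set of Lemma 8(b) contains a subfamily of the following form. There is a finite set $I\ni1$ on which $\theta$ is fixed and outside which it is arbitrary. The policy $\delta$ ranges over a nonempty relatively clopen set $K'\subset K$ whose members agree on $I$. Finally $\pi=(1-\epsilon)\pi^0+\epsilon\pi'$, where $\epsilon>0$ and $\pi^0$ are fixed, $\pi^0$ is carried by $I$, and $\pi'$ is arbitrary. We bound the regret incurred outside $I$ in $n$ cycles.

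(a) Two members of $K'$ differ at some $i\notin I$. Concentrate $\pi'$ at $i$, and put $\theta_i^-=1/2$ and $\theta_i^+=1/2+1/(4n^{1/2})$. The two histories have relative entropy at most $1/3$. Applying (12) in each cycle, conditionally on a visit to $i$, shows that the two regrets sum to at least $c\epsilon n^{1/2}$.

(b) Put $\theta_i^-=0$ and $\theta_i^+=1$ outside $I$. Call a set of states *shattered* if two actions can be named at each so that $K'$ realizes every combination. Natarajan's lemma [15] says that an $m$-valued class shattering no more than $d$ states has at most $|J|^dm^{2d}$ restrictions to a nonempty finite set $J$. Such a class is thin. As $K'$ is not thin, it either uses $2n$ actions at one state or shatters $2n$ states. These states lie outside $I$.

In the first case, concentrate $\pi'$ at that state and draw $\delta$ so that the paying action is uniform among the $2n$. At most $n$ can be tried, so each visit fails with probability at least $1/2$.

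In the second case, let $\pi'$ be uniform on the shattered set and draw the combination uniformly. A visit to the set is to a new state with probability at least $1/2$, and then fails with probability at least $1/2$. In both cases the average regret is at least $\epsilon n/4$.

(c) Take $\theta$ as in (b), and build a binary tree in $K'$. Its states lie outside $I$. Draw $x$ uniformly and put $\delta=\delta_x$. Let $\pi'$ be uniform on the first $M=8(n+1)$ states of the branch $x$.

Given the earlier letters, a fixed stationary policy agrees with $\delta_x$ at the next state of the branch with probability at most $1/2$. By Hoeffding's inequality, it agrees at more than $3M/4$ of the states with probability at most $e^{-M/8}$.

Now fix the randomization of a rule that samples policies. It sees one binary reward per cycle, so its first $n$ choices come from a list of fewer than $2^n$ policies that does not depend on $x$. With probability at least $1-2^ne^{-(n+1)}\ge1/2$, every policy on the list has loss at least $\epsilon/4$. The average regret is at least $\epsilon n/8$. □

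Lemmas 2, 7, 9 and 10(a) give our first result.

THEOREM 1. *Let $\Lambda$ have at least two members, and consider the programs satisfying Assumption 1. If $\Lambda$ is countable and compact, $\rho$ is attainable if and only if $\rho(t)/\log t\to\infty$. Otherwise no rate $o(t)$ is attainable.*

In the next result, part (i) follows from Lemma 7 and from Lemma 2 applied to $\bar\Lambda$. Part (ii) follows from Lemmas 6, 10(b) and 11(a), and part (iii) from Lemmas 9 and 11(b).

THEOREM 2. *Let $\Lambda$ have at least two members and let $0<q<1$. For the programs satisfying Assumptions 2 and 3, exactly one of the following holds.*

(i) *$\bar\Lambda$ is countable and compact. Then $\rho$ is attainable if and only if $\rho(t)/\log t\to\infty$.*

(ii) *$\Lambda$ is tame with branching number $b\ge2$. If $b<\infty$, Policy B attains $t^{\alpha(b,q)}(\log t)^{18}$, and no rate $o(t^{\alpha(b,q)})$ is attainable. If $b=\infty$, Policy B attains $t^{1-c/\log\log t}$ for some $c=c(q)>0$, and no rate $t^a$ with $a<1$ is attainable. Policy B is the same for all $q$.*

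(iii) *$\Lambda$ is not tame. Then no rate $o(t)$ is attainable.*

Policy A samples policies. Together with Lemmas 9 and 11(c), this gives the following.

THEOREM 3. *In the setting of Theorem 2, a rate $o(t)$ is attainable by sampling policies if and only if* (i) *holds. In that case every attainable rate can be attained in this way.*

**5. Remarks.** The intuition of Fox and Rolph is correct exactly in case (ii). There, for finite $b$, recording states and actions turns arbitrarily slow convergence into convergence at a polynomial rate. In cases (i) and (iii) it does not change the set of attainable rates.

On $\mathcal G_q$, no class has a best exponent strictly between 0 and $1/2$. In case (ii) the exponent is $1/2$ exactly when $bq\le1$. Beyond that point the number of action sequences grows faster than the probability of a long cycle falls. If one exponent below 1 must serve for all $q<1$, only case (i) survives.

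A program satisfying Assumption 2 with bounded $N$, such as a finite-horizon problem run repeatedly, lies in every $\mathcal G_q$. For these programs and $2\le b<\infty$, Lemmas 6 and 11(a) show that a tame class has exponent $1/2$, whatever the horizon.

We have not determined the logarithmic factor in (ii), and we have ignored the cost of computing $F_k$.

**6. Examples.** We classify some familiar policy forms. The upper bounds apply whenever the program satisfies the stated assumptions. The lower bounds describe what can be guaranteed from the form of the policy alone; further knowledge of a particular model may help.

(i) *Control limits.* Replace an item, or switch on a server, when a nonnegative integer level reaches a threshold. The closure adds only the infinite threshold, so this is case (i).

(ii) *Accepting offers.* An offer is described by a positive integer price and duration, and is accepted when their ratio exceeds a real threshold. The class is thin and 2-valued, and its closure is uncountable. This is case (ii) with $b=2$. A cycle consists of a wait and a decision, so the exponent is $1/2$.

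(iii) *Monotone admission.* The state is a vector of $m$ queue lengths. An arrival rejected in one state is also rejected in every coordinatewise larger state. The class is closed. By Dickson's lemma each rejection set has finitely many minimal elements, so the class is countable. This is case (i) in every dimension, and Theorem 1 also gives almost logarithmic regret.

(iv) *Monotone routing.* With two queues, send an arrival to the first when $x_1\le f(x_2)$, where $f$ is nondecreasing. The choices $f(y)\in\{2y,2y+1\}$ form a copy of $\{0,1\}^{\mathbb N}$ in which no nonempty open set is thin. Closures of thin classes are thin, so Baire's theorem shows that the class is not tame. This is case (iii), in contrast with monotone admission.

(v) *Weighted priorities.* Among $m\ge2$ queues, serve the first that maximizes $w_jx_j$, for positive weights $w$. The restriction to $n$ states is determined by the signs of at most $nm^2$ linear forms in $w$, so the closure is thin and $m$-valued. In any countable cover, some piece contains policies whose weights are dense in an open set. A rational weight vector in that set produces an $m$-way tie at some positive integer state, and the piece uses all $m$ actions there. Hence $b=m$, and the exponent is $\max\{1/2,\ \log m/\log(m/q)\}$.

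## REFERENCES

[1] ADLER, S. and SUBRAMANIAN, V. (2023). Bayesian learning of optimal policies in Markov decision processes with countably infinite state space. arXiv:2306.02574.

[2] ASHUTOSH, K., NAIR, J., KAGRECHA, A. and JAGANNATHAN, K. (2021). Bandit algorithms: letting go of logarithmic regret for statistical robustness. *Proc. AISTATS*.

[3] AUER, P., CESA-BIANCHI, N., FREUND, Y. and SCHAPIRE, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* **32** 48–77.

[4] BEYGELZIMER, A., LANGFORD, J., LI, L., REYZIN, L. and SCHAPIRE, R. E. (2011). Contextual bandit algorithms with supervised learning guarantees. *Proc. AISTATS*.

[5] BLUMER, A., EHRENFEUCHT, A., HAUSSLER, D. and WARMUTH, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* **36** 929–965.

[6] BOUSQUET, O., HANNEKE, S., MORAN, S., VAN HANDEL, R. and YEHUDAYOFF, A. (2021). A theory of universal learning. *Proc. STOC*.

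[7] FOX, B. L. and ROLPH, J. E. (1973). Adaptive policies for Markov renewal programs. *Ann. Statist.* **1** 334–341.

[8] GRAVES, T. L. and LAI, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* **35** 715–743.

[9] HANNEKE, S. and MORAN, S. (2026). A theory of universal agnostic learning. Preprint.

[10] JIA, Z., LI, G., RAKHLIN, A., SEKHARI, A. and SREBRO, N. (2023). When is agnostic reinforcement learning statistically tractable? *Adv. Neural Inf. Process. Syst.* **36**.

[11] KEARNS, M., MANSOUR, Y. and NG, A. Y. (1999). Approximate planning in large POMDPs via reusable trajectories. *Adv. Neural Inf. Process. Syst.* **12**.

[12] LAI, T. L. and YAKOWITZ, S. (1995). Machine learning and nonparametric bandit theory. *IEEE Trans. Automat. Control* **40** 1199–1209.

[13] LATTIMORE, T. and SZEPESVÁRI, C. (2020). *Bandit Algorithms*. Cambridge Univ. Press.

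[14] MORAN, S., SHARON, O., TSUBARI, I. and YOSEBASHVILI, S. (2023). List online classification. *Proc. COLT*.

[15] NATARAJAN, B. K. (1989). On learning sets and functions. *Machine Learning* **4** 67–97.

[16] NEU, G. (2015). Explore no more: improved high-probability regret bounds for non-stochastic bandits. *Adv. Neural Inf. Process. Syst.* **28**.

[17] SHAH, A., ANANDANARAYANAN, R., MOHARIR, S. and KALYANAKRISHNAN, S. (2026). On-line learning in tree MDPs by treating policies as bandit arms. arXiv:2605.04979.
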